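# How Many Weights Fit in a Count-Sketch? The Capacity of the Median Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched feature selection keeps a model inside a Count-Sketch and reads each weight as a median of counters. Because the counters are trained, they can compensate for hash collisions, and the table need not resemble the sketch of the model it represents. We ask how many real weights such a table can hold. With three rows of width $w$, the configuration used by MISSION, we prove that the capacity for a fixed generic model is $(\pi/4)w$. The capacity for all models at once is $w/2$. A small change to the gradient update writes any three-row model that fits. With $d\to\infty$ rows, the capacity is $(6/\pi)^{1/3}d^{2/3}w$, a vanishing fraction of the $dw$ counters. At this point the set of representable models collapses from the whole space to a null set. We also find the sharp threshold when the model must be the top-$k$ output among all $p$ features. Over a wide range of depths it is $\pi k\log p$ counters.

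## 1 Introduction

When a linear model has too many features to store, one can keep it in a Count-Sketch (Charikar et al., 2002). The MISSION algorithm of Aghazadeh et al. (2018) adds every gradient to a small table of counters, estimates each weight by a median, and retains the $k$ largest estimates. The next gradient is computed from those estimates.

This feedback changes the role of the data structure. In a data stream, a collision is an error that must be tolerated. During training, a collision increases the loss, and later gradients push against it. The MISSION experiments operate where this matters: they use three hash functions, and they report good accuracy even when a row has only as many counters as there are selected features. Most features then collide in most rows.

It is therefore natural to regard the sketch as a model class. *Which weight vectors can a Count-Sketch return if its counters may take any values?* The answer limits every training rule that reads its weights through the median.

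Existing analyses do not address this question. The refined error bounds of Minton & Price (2014), and of Larsen et al. (2021) for three rows, concern the table obtained by sketching the target vector. The Weight-Median Sketch (Tai et al., 2018) and BEAR (Aghazadeh et al., 2020) train their counters, but their guarantees come from comparing the trained table with the sketch of the optimum, so they inherit its additive error. Cohen et al. (2022) study feedback as a means of attacking the sketch. Retrieval data structures do solve for their tables, and they reach almost one key per cell (Dietzfelbinger & Pagh, 2008), but they decode with a sum. We will see that the median behaves very differently.

**Contributions:** We give what are, to our knowledge, the first capacity thresholds for median decoding. All have matching upper and lower bounds, including the constant.

For three rows, we determine the threshold for every weight vector and every error tolerance (Theorem 1). Exact storage takes $1.28k$ counters per row, whereas the ordinary sketch needs on the order of $k^{3/2}$. We also give a randomized gradient update that converges whenever storage is possible (Theorem 2).

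For deep sketches, we prove a $d^{2/3}$ law and extend it to top-$k$ decoding (Theorem 3). The main difficulty is to make all $k$ medians exactly right while every counter is shared by many features. We do this with a fixed-point argument.

## 2 Review: The Count-Sketch and Its Decoder

A Count-Sketch has an odd number $d$ of rows, each with $w$ cells, so there are $m=dw$ cells in total. In row $j$, feature $i\in[p]$ has a cell $c_j(i)$ and a sign $s_j(i)$. We take all cells and signs to be independent and uniform. A *table* $h\in\mathbb R^m$ assigns a counter to every cell. A query for feature $i$ returns

$$Q(h)_i=\operatorname*{median}_{1\le j\le d}\; s_j(i)\,h_{c_j(i)} .$$

The standard update adds $s_j(i)\Delta$ to $h_{c_j(i)}$ in every row. Starting from zero, inserting a vector $v$ in this way produces a table that we denote by $Sv$.

## 3 Problem Formulation

Fix $k$ active features independently of the hash functions, and label them $1,\dots,k$. The ratio $k/w$ is the *load*. Given $\beta\in\mathbb R^k$, we say that a table $h$

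- **stores** $\beta$ if $Q(h)_i=\beta_i$ for all $i\le k$;
- **selects** $\beta$ if, in addition, $|Q(h)_i|\le\min_l|\beta_l|$ for all $i>k$.

Storage is the relevant notion when the active set is recorded separately, as in a heap. Selection is the relevant notion when the top $k$ features are extracted from the table alone.

We call $\beta$ *generic* if the numbers $|\beta_i|$ are distinct and nonzero. Logarithms are natural, and "whp" means with probability tending to one over the hash functions.

### 3.1 The Ordinary Sketch

The obvious candidate is $h=S\beta$. With three rows, a weight is misread when two of its counters err in the same direction. For generic $\beta$ and load at most one, the expected number of misread weights is $\Theta(k^3/w^2)$. It vanishes only if $w\gg k^{3/2}$.

Depth helps this table little. If the weights are linearly independent over $\mathbb Q$, a feature is read exactly only if it is alone in some cell. This has probability at most $d(1-1/w)^{k-1}$, so the load cannot much exceed $\log d$.

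## 4 The Capacity of Three Rows

Fix $\beta$ and a tolerance $\tau\ge0$. For $a=(i,\sigma)\in[k]\times\{\pm1\}$, put $t_a=\sigma\beta_i-\tau$, and define the $2k\times2k$ matrix

$$K_{ab}=\frac1{2k}\,\mathbf 1\{t_a+t_b>0\}.$$

We write $\|K\|$ for its spectral norm.

**Theorem 1.** *Let $d=3$, $w\to\infty$, and $k/w\to\lambda\in(0,\infty)$.*

*(a) Let $\beta$ and $\tau$ be deterministic, with $\|K\|\to\rho$. If $2\lambda\rho<1$, then whp some table satisfies $\max_{i\le k}|Q(h)_i-\beta_i|\le\tau$. If $2\lambda\rho>1$, then whp none does.*

*(b) If $\lambda<1/2$, then whp every $\beta\in\mathbb R^k$ can be stored. If $\lambda>1/2$, then whp some $\beta\in\{\pm1\}^k$ cannot be stored.*

**Corollary 1.** *With three rows:*

1. *The critical load for storing a fixed generic vector is $\pi/4$.*
2. *For weights with $q$ equally frequent nonzero magnitudes, the critical load is $2q\sin\frac{\pi}{8q-2}$. For $q=1$ this equals $1$.*
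3. *For $\beta_i=i/k$, the least achievable error $\max_i|Q(h)_i-\beta_i|$ converges in probability to $\left(1-\frac{\pi}{4\lambda}\right)_+$.*

*Proof.* The $n\times n$ triangular matrix of ones has norm $1/(2\sin\frac{\pi}{4n+2})\sim2n/\pi$. In case 1, permuting rows and columns and deleting a zero row and column turns $2kK$ into this matrix with $n=2k-1$. Hence $\rho=2/\pi$. In case 2, merging equal rows and columns gives this matrix with $n=2q-1$, divided by $2q$. In case 3 with fixed $\tau<1$, we obtain it, up to one row and column, with $n=2k(1-\tau)+O(1)$. Hence $\rho=2(1-\tau)/\pi$. ∎

**Relation to Random 2-SAT:** A constraint on a median of three is a conjunction of two-literal clauses whose literals are inequalities. Laus & Theis (2011) found the threshold for such formulas when all right-hand sides are independent, building on Chvátal & Reed (1992). Here six overlapping clauses share one weight. This dependence produces the triangular kernel and the constant $\pi/4$. Our subcritical proof adapts their path counting.

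**Writing the Weights by Gradient Steps:** For the loss $\frac12\sum_{i\le k}(Q(h)_i-\beta_i)^2$, the following rule finds a table whenever one exists.

> **Algorithm 1: Lagging-counter updates**
>
> **Input:** any initial table and a learning rate $\eta\in(0,1]$. Repeat:
>
> 1. Draw $i\in[k]$ uniformly and set $g=\eta(\beta_i-Q(h)_i)$.
> 2. Among the three values $s_j(i)h_{c_j(i)}$, take the two smallest if $g>0$ and the two largest otherwise.
> 3. Choose one of these two rows $j$ uniformly, and add $s_j(i)g$ to $h_{c_j(i)}$.

**Theorem 2.** *Let $d=3$ and fix any hash functions. If $\beta$ can be stored, then the iterates of Algorithm 1 satisfy $\sum_t\sum_{i\le k}(Q(h^t)_i-\beta_i)^2<\infty$ almost surely.*

The rule is a real-valued version of the 2-SAT random walk of Papadimitriou (1991). The idea of updating only some counters goes back to conservative updates (Estan & Varghese, 2002), and Offen & Werman (2018) update only the median counter.

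## 5 The Capacity of Deep Sketches

**Theorem 3.** *Fix $\varepsilon\in(0,1)$, let $d,w\to\infty$ at any rates, and write $\lambda=k/w$.*

*(a) Storage. If $\lambda\le(1-\varepsilon)(6/\pi)^{1/3}d^{2/3}$, then whp every $\beta\in\mathbb R^k$ can be stored. If $\lambda\ge(1+\varepsilon)(6/\pi)^{1/3}d^{2/3}$, then whp no generic $\beta$ can be stored.*

*(b) Selection. Suppose that $\log m=o(\log p)$ and $\log p=o(d)$. Put*

$$\mu=\sqrt{2d\log p},\qquad \Gamma=\frac{\pi\lambda}{2d^2}\Big(\mu^2+\mu\lambda+\frac{\lambda^2}{3}\Big).\tag{1}$$

*If $\Gamma\le1-\varepsilon$, then any deterministic $\beta$ is whp selected by a table in which all inactive features read exactly zero. If $\Gamma\ge1+\varepsilon$, then whp no generic $\beta$ can be selected.*

Above the threshold in (a), *every* table returns a zero or two weights of equal magnitude, even when there are on the order of $d^{1/3}$ counters per weight.

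For $\log p\ll d\ll\log^3p$, the threshold in (b) becomes

$$m=(1+o(1))\,\pi k\log p .$$

For $d\gg\log^3p$, it agrees with the threshold in (a).

**Where the Exponent Comes From:** The following informal picture guides the proof. A median is one of its arguments, so $k$ distinct magnitudes occupy $k$ counters. Such a counter pulls every larger weight that hashes to it toward zero, whatever the sign. A feature of relative rank $x\in[0,1]$ meets about $\lambda x$ of these counters, and its other counters must outvote them.

Each of those other counters serves about $\lambda$ features. As in a binary perceptron with a margin (Krauth & Mézard, 1989), they can offer each feature a net vote of order $d/\sqrt\lambda$. Balancing this against $\lambda$ gives $\lambda\asymp d^{2/3}$. Keeping the inactive features small costs a further $\mu$ votes per feature, which leads to the factor $\int_0^1(\mu+\lambda x)^2dx$ in (1).

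## 6 Discussion

**Consequences for Sketched Training:** The impossibility results apply to any loss, optimizer, and training time, provided that the output is read from one table by medians. The two DNA experiments of Aghazadeh et al. (2018) include loads of about $0.68$ and $1$, on opposite sides of $\pi/4$. At load $1$, evenly spaced weights in $[0,1]$ incur a maximum error of at least $1-\pi/4\approx0.21$ in the limit. These statements concern a prescribed model. They do not exclude good predictions from a different model adapted to the hash functions.

**Limitations:** We assume fully random hashing. The existence proof in Theorem 3 gives no efficient algorithm. Theorem 2 covers a separable loss and gives no rate.

We also do not determine the load up to which the all-rows update of MISSION converges. That update cannot satisfy Theorem 2. If there are just two features, and they share two cells with equal signs, then from a zero table they always read the same value. Yet Lemma 1 below shows that any pair of weights can be stored.

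## 7 Conclusion and Future Work

A Count-Sketch with freely chosen counters holds far more exact weights than the ordinary sketch. When it is deep, it holds far fewer weights than it has counters. We found the sharp capacity for three rows and for many rows. Two natural next problems are the capacity at fixed depth $d\ge5$ and an efficient training rule that attains the $d^{2/3}$ law.

## 8 Appendix

For an active feature $i$, we write $i\in c$ if $i$ hashes to cell $c$, and we let $s_{ic}$ be its sign there. The *incidence graph* joins each active feature to its cells.

### 8.1 Three Rows

Call $a=(i,\sigma)$ a *demand* of feature $i$. Its *literal* in row $j$ is the inequality

$$\sigma s_j(i)\,h_{c_j(i)}\ge t_a,$$

and $\sigma s_j(i)$ is the *orientation* of this literal. We have $|Q(h)_i-\beta_i|\le\tau$ exactly when both demands of $i$ have at least two true literals. A table that achieves this for all $i\le k$ is *feasible*.

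Literals of $a$ and $b$ *clash* if they concern the same cell, have opposite orientations, and satisfy $t_a+t_b>0$. Literals of the same feature never clash. Since literals define half-lines, a set of them can be satisfied together exactly when no two clash.

**Lemma 1.** *If every component of the incidence graph of a set of features has at most one cycle, then any weights on that set can be stored.*

*Proof.* If $n$ of these features touch $n'$ cells, then counting edges gives $3n\le n+n'$, so $n'\ge2n$. By Hall's theorem, we can give each feature two of its cells, with no cell given twice. Set those two counters to $s_{ic}\beta_i$. ∎

**Lemma 2.** *Suppose that $\|K\|\to\rho$ and $2\lambda\rho>1$. There are constants $\kappa>0$ and $\rho'>1/(2\lambda)$ such that, for large $k$, some nonzero vector $f$ with entries in $\{0\}\cup[\kappa,1]$ satisfies $Kf\ge\rho'f$.*

*Proof.* Let $g\ge0$ be a Perron vector of $K$ with maximum entry $1$ and average entry $\bar g$. The eigenvalue equation shows that $g_a$ is nondecreasing in $t_a$ and that $\bar g\ge\|K\|$. Let $P$ be the fraction of demands with $t_a>0$. The Frobenius norm gives $\|K\|^2\le2P$. If $t_a>0$, then

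$$\|K\|g_a\ge\frac1{2k}\sum_{t_b>0}g_b\ge P\bar g,$$

and so $g_a\ge\|K\|^2/2$.

Take $\kappa<\rho^2/3$ and $f_a=g_a\mathbf 1\{g_a\ge\kappa\}$. If $t_a\le0$, then $K_{ab}>0$ forces $t_b>0$, so $(Kf)_a=(Kg)_a$. If $t_a>0$, then

$$(Kf)_a\ge\|K\|g_a-\kappa\ge\big(\|K\|-2\kappa/\|K\|^2\big)g_a .$$

A small enough $\kappa$ proves the claim. ∎

**Proof of Theorem 1, existence.** Form a multigraph $G$ on the demands, with an edge of color $j$ for each clash in row $j$. A feasible table exists exactly when the vertices can be colored so that every edge has an endpoint of its own color. The color of a demand names the literal that it may leave false.

Suppose that no such coloring exists, and let $G_0$ be a minimal subgraph without one. Then $G_0$ is connected. Each of its vertices meets edges of at least two colors, because a vertex meeting only one color could take that color and be deleted.

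A *chain* is a path $a_1,\dots,a_\ell$ in $G$ whose features are distinct and whose consecutive edges have different colors. It is *closed* if its last feature shares a cell with an earlier one, in a row other than that of the last edge. The last feature then lies on a cycle of length at most $2\ell$ in the incidence graph. Every vertex of $G_0$ starts a closed chain, since we can extend a chain within $G_0$ until no extension is possible.

Expose the features of a prospective chain in order. An edge $ab$ of a prescribed color appears with probability $(k/w)K_{ab}$, and the chain closes with conditional probability at most $2\ell/w$. The expected number of closed chains with $\ell$ vertices is therefore at most

$$3\cdot2^{\ell-2}\Big(\frac kw\Big)^{\ell-1}\mathbf 1^{T}K^{\ell-1}\mathbf 1\cdot\frac{2\ell}{w}\le6\ell\,\frac kw\Big(\frac{2k\|K\|}{w}\Big)^{\ell-1}.$$

If $2\lambda\rho<1$, a large constant $r$ makes the probability of a closed chain with more than $r$ vertices as small as we wish. For fixed $r$, the expected number of subgraphs of the incidence graph with at most $20r$ vertices and more edges than vertices is $O(1/w)$. Assume that neither kind of object occurs.

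Every feature of $G_0$ is now within distance $2r$ of a cycle of length at most $2r$. Features adjacent in $G_0$ must have the same cycle, since two distinct cycles would give a forbidden subgraph. Hence all features of $G_0$, together with their cells, lie within distance $2r+1$ of one cycle.

This neighborhood has no second cycle. Indeed, an edge outside the cycle and a breadth-first forest rooted on it would again give a forbidden subgraph. By Lemma 1, the weights on the features of $G_0$ can be stored, contradicting the choice of $G_0$. This proves existence in (a).

For (b), ignore signs and weights. A closed chain for any $\beta$ gives a sequence of distinct features with the same pattern of shared cells. The expected number of such sequences of length $\ell$ is at most $3\ell(k/w)(2k/w)^{\ell-1}$. When $\lambda<1/2$, the argument above therefore applies to all $\beta$ at once. ∎

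**Proof of Theorem 1, impossibility.** For (a), take $f$ from Lemma 2. Call a demand $b$ *strong* if $f_b>0$ and $t_a+t_b>0$ for every $a$ with $f_a>0$. Apply $Kf\ge\rho'f$ at a demand that minimizes $t_a$ on the support of $f$. This shows that there are $\Omega(k)$ strong demands.

Among the features with a strong demand, set aside $\lceil w^{0.9}\rceil$ *reserve* features and $\lceil\log w\rceil$ *roots*. Fix one strong demand for each. All other active features form the *pool*. Expose the hashes of the roots, whose cells are whp distinct.

For each root, we perform two runs, starting from two literals of its strong demand. A run maintains a queue, which initially holds the starting literal. One step proceeds as follows.

1. Remove a literal, belonging to some demand $a$. Reveal which pool features hash to its cell.
2. Remove these features from the pool and expose their hashes one at a time. For each, let $b$ be its demand with the opposite orientation in that cell.
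3. *Accept* the feature if $t_a+t_b>0$, $f_b>0$, and its other two cells belong to no previously exposed feature. In that case, add the other two literals of $b$ to the queue.

In any feasible table where the starting literal is true, every literal that enters the queue is true. A run ends when its queue is empty, or it *survives* by completing $T=\lceil w^{0.6}\rceil$ steps. The expected number of exposed features over all runs is $O(T\log w)$. We abort everything if this number exceeds $w^{0.7}$, which has probability $o(1)$.

No cell is inspected twice. Given the history, the pool features are independent, with uniform signs and uniform cells among those not yet inspected. Let $W$ be the sum of $f_a$ over the literals in the queue. Only $o(k)$ features are outside the pool, so the change $\Delta$ of $W$ in one step satisfies

$$\mathbb E[\Delta\mid\text{history}]\ge2\lambda(Kf)_a-f_a-o(1)\ge(2\lambda\rho'-1)\kappa-o(1).$$

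Also, $\Delta\ge-1$, and its conditional second moment is bounded. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, the process $e^{-\gamma W}$ is a supermartingale for a small constant $\gamma>0$. By optional stopping, each run empties its queue with conditional probability at most $e^{-\gamma\kappa}<1$. Thus whp both runs of some root survive.

A surviving run accepts $\Omega(T)$ features. Hence, for some pair of rows, it queues $\Omega(T)$ literals in distinct cells of each row. The strong demand of a reserve feature clashes with these literals in both rows with probability $\Omega(T^2/w^2)=\Omega(w^{-0.8})$.

The reserve features are independent, so whp this happens for both surviving runs. Both starting literals are then false in every feasible table. This violates the root's demand, so no feasible table exists.

For (b), take $\tau=0$ and give the roots and reserve features weight $1$. When a pool feature is found, choose its weight in $\{\pm1\}$ so that the demand $b$ in step 2 has $t_b=1$. Give weight $1$ to features that are never found. With $f_a=\mathbf 1\{t_a=1\}$, the drift is at least $2\lambda-1-o(1)$, and the rest of the proof is unchanged. ∎

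**Proof of Theorem 2.** Let $h^*$ store $\beta$, and put $R_t=1+\|h^t-h^*\|_1$. Consider a step with $g>0$, the other case being symmetric. Both candidate signed counters are at most $Q(h^t)_i$, so they remain at most $\beta_i$ after $g$ is added. In $h^*$, at least one of these two signed counters is at least $\beta_i$.

One choice therefore decreases $R_t$ by exactly $|g|$, and the other increases it by at most $|g|$. Using

$$\tfrac12\Big(\sqrt{R-|g|}+\sqrt{R+|g|}\Big)\le\sqrt R-\frac{g^2}{8R^{3/2}},$$

we obtain

$$\mathbb E\big[\sqrt{R_{t+1}}\mid h^t\big]\le\sqrt{R_t}-\frac{\eta^2}{8kR_t^{3/2}}\sum_{i\le k}(Q(h^t)_i-\beta_i)^2 .$$

The subtracted terms have a sum with finite expectation. The nonnegative supermartingale $\sqrt{R_t}$ is almost surely bounded. Together these facts prove the theorem. ∎

### 8.2 Deep Sketches

Let $\operatorname{Sgn}(x)=\{\operatorname{sgn}x\}$ for $x\ne0$, and let $\operatorname{Sgn}(0)=[-1,1]$. Given $h$ and $\beta$, a *vote* of cell $c$ on a feature $i\in c$ is a number

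$$\theta_{ic}\in\operatorname{Sgn}(s_{ic}h_c-\beta_i).$$

If $Q(h)_i=\beta_i$, the votes on $i$ can be chosen to sum to zero. Otherwise, since $d$ is odd, their sum has absolute value at least $1$.

For generic $\beta$, let $e_i=\operatorname{sgn}\beta_i$, and let $r_i\in[k]$ be the rank of $|\beta_i|$ in increasing order. Then

$$\theta_{ic}=\begin{cases}s_{ic}\operatorname{sgn}h_c,&|h_c|>|\beta_i|,\\-e_i,&|h_c|<|\beta_i|.\end{cases}\tag{2}$$

The first lemma is deterministic. It extracts an inequality from any failure of storage.

**Lemma 3.** *Let $F$ be a set of cells and let $\beta$ be generic. Suppose that no table vanishing on $F$ stores $\beta$. Then there are a nonzero $v\in\mathbb R^k$, a set $Z$ of cells disjoint from $F$, counters $h_c$ on $D=F\cup Z$, and votes for those counters, such that:*

1. *$h_c=0$ on $F$, and the numbers $|h_c|$ for $c\in Z$ are distinct members of $\{|\beta_1|,\dots,|\beta_k|\}$;*
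2. *$(Sv)_c=0$ on $Z$;*
3. $\displaystyle\Phi:=\sum_{c\notin D}|(Sv)_c|+\sum_{c\in D}\sum_{i\in c}\theta_{ic}v_i\le0.$

*Proof.* Choose $\zeta\in\mathbb R^m$ whose entries, together with $1$, are linearly independent over $\mathbb Q$. For $L>0$ and $v\in[-d,d]^k$, define a table by $h_c=0$ on $F$ and $h_c=L(Sv+\zeta)_c$ elsewhere.

Map $v$ to the set of vectors $(-\sum_{c\ni i}\theta_{ic})_{i\le k}$, where $\theta$ ranges over the votes for this table. This map has a closed graph and nonempty convex values in $[-d,d]^k$. Kakutani's theorem gives a fixed point:

$$v_i=-\sum_{c\ni i}\theta_{ic}\qquad(i\le k).\tag{3}$$

The table does not store $\beta$, so $\|v\|_\infty\ge1$.

Call an incidence $(i,c)$ *tight* if $s_{ic}h_c=\beta_i$. Let $L\to\infty$ along a subsequence on which the tight incidences are constant and $v,\theta$ converge. We keep the same names for the limits. Let $I$ be the set of features with a tight incidence, and put

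$$Z=\{c\notin F:(Sv+\zeta)_c=0\}.$$

The counter at a tight incidence is nonzero and stays bounded, so its cell lies in $Z$. Since $\beta$ is generic, choosing one tight cell for each $i\in I$ gives an injection $I\to Z$.

For $i\notin I$, all votes are $\pm1$, so $v_i$ is an integer. Thus the $|Z|+1$ independent numbers $1$ and $\zeta_c=-(Sv)_c$, $c\in Z$, lie in the rational span of $1$ and $\{v_i:i\in I\}$. It follows that $|Z|\le|I|$. The injection is therefore a bijection, which proves property 1.

For $c\notin D$, the counter diverges, and $\theta_{ic}=s_{ic}\operatorname{sgn}(Sv+\zeta)_c$. Hence $\sum_{i\in c}\theta_{ic}v_i\ge|(Sv)_c|-2|\zeta_c|$. Multiplying (3) by $v_i$ and summing gives

$$\Phi\le2\|\zeta\|_1-\|v\|_2^2 .$$

Now replace $\zeta$ by $\zeta/n$ and let the integer $n$ tend to infinity. Along a subsequence, $Z$ and its counters are constant and $v,\theta$ converge. The limit has $\|v\|_\infty\ge1$ and satisfies all three properties. ∎

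Define $N(v)=\mathbb E\|Sv\|_1/m=\mathbb E|\sum_i\xi_iv_i|$. Here the $\xi_i$ are independent, equal to each of $\pm1$ with probability $1/(2w)$, and zero otherwise. The norm $N$ is nondecreasing in each $|v_i|$, and $N(v)\le\|v\|_1/w$.

**Lemma 4.** *(i) $\big|N(v)-\sqrt{2/(\pi w)}\,\|v\|_2\big|\le C\|v\|_\infty$ for an absolute constant $C$.*

*(ii) If $\sum_i\min(|v_i|,v_i^2)=w$, then $N(v)\ge1/6$.*

*Proof.* For independent centered $X_i$ with total variance $\sigma^2$, the Wasserstein distance between $\sum X_i$ and $\mathcal N(0,\sigma^2)$ is at most $C\sum\mathbb E|X_i|^3/\sigma^2$ (see Goldstein, 2010). This gives (i).

For (ii), suppose first that the entries with $|v_i|\le1$ contribute at least $w/2$. Keep only those entries. Then $Y=\sum\xi_iv_i$ has variance $\sigma^2\ge1/2$, and $\mathbb EY^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma/\sqrt5>1/6$.

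Otherwise, keep at most $w$ entries with $|v_i|>1$ and total magnitude at least $w/2$. Each is the only kept entry with $\xi_i\ne0$ with probability at least $1/(ew)$. Hence $N(v)\ge1/(2e)>1/6$. ∎

In the next two lemmas, we assume that $d,w,\lambda\to\infty$ and $\lambda=O(d^{2/3})$. In particular, $k\log d=o(m)$.

**Lemma 5.** *Fix $A\ge1$ and $\alpha>0$, and let $z=O(m/\sqrt\lambda)$. Whp the following hold uniformly over all $v$ with $\|v\|_\infty\le A$ and $\|v\|_2^2\le Aw$.*

*(i) $\|Sv\|_1=mN(v)+o(m)$.*

*(ii) $\sum_{c\in U}|(Sv)_c|\le(\sqrt{\alpha A}+o(1))m$ for every set $U$ of at most $\alpha m$ cells.*

*(iii) For every generic $\beta$, every set $D$ of at most $z$ cells, and all counters and votes on $D$,*

$$\sum_{c\in D}\sum_{i\in c}\theta_{ic}v_i=-\frac1w\sum_ie_iv_i\,\#\{c\in D:|h_c|<|\beta_i|\}+o(m).$$

*Proof.* Fix an integer $q$, and split the features by rank into $q$ consecutive blocks of size at most $\lceil k/q\rceil$. Assign to each $c\in D$ the block containing the largest $|\beta_i|\le|h_c|$, or the first block if there is none.

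A *record* lists $D$, the block and sign of each counter in $D$, and the block and sign of each weight. There are at most $\binom m{\le z}(3q)^{z+k}=e^{o(m)}$ records.

Fix a record and $v$. Let $X$ be the sum of $\theta_{ic}v_i$ over incidences $i\in c\in D$ for which $i$ and $c$ have different blocks. By (2), it is determined by the record, $v$, and the hashes. Let $Y$ be the sum of $|v_i|$ over the remaining incidences in $D$.

The left side of (iii) is within $Y$ of $X$. The main term on the right is within $\mathbb EY$ of $\mathbb EX$, because the first case of (2) has mean zero. By Cauchy–Schwarz,

$$\mathbb EY\le\frac zw\sqrt{\lceil k/q\rceil Aw}=O(m/\sqrt q).$$

Also, since $\mathbb E\|Sv\|_2^2=d\|v\|_2^2$,

$$\mathbb E\max_{|U|\le\alpha m}\sum_{c\in U}|(Sv)_c|\le\sqrt{\alpha m\cdot dAw}=\sqrt{\alpha A}\,m .$$

Resampling one pair $(c_j(i),s_j(i))$ changes each of $X$, $Y$, $\|Sv\|_1$, and this maximum by at most $2|v_i|$. By McDiarmid's inequality, each deviates from its mean by more than $\gamma m$ with probability at most $2e^{-\gamma^2m/(2A)}$.

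Rounding the entries of $v$ toward zero to multiples of $1/d$ changes these quantities and their means by at most $k=o(m)$. There are at most $(2Ad+1)^k=e^{o(m)}$ rounded vectors. Take a union bound over records and rounded vectors, and then let $\gamma\to0$ and $q\to\infty$. ∎

The next lemma is the expander argument of Berinde et al. (2008).

**Lemma 6.** *Fix $\delta\in(0,1/6)$. Whp every $u\in\mathbb R^k$ with at most $\delta w$ nonzero entries satisfies*

$$\sum_c\Big(\sum_{i\in c}|u_i|-|(Su)_c|\Big)\le12\delta d\|u\|_1 .$$

*Proof.* Order a set of $n\le\delta w$ features. Call an incidence a *repeat* if an earlier feature of the set uses the same cell. The number of repeats does not depend on the order, and it is stochastically dominated by $\mathrm{Bin}(dn,n/w)$. The probability that some set has at least $6\delta dn$ repeats is at most

$$\sum_{1\le n\le\delta w}\Big[\frac{ek}{n}\Big(\frac{n}{2\delta w}\Big)^{6\delta d}\Big]^n\le\sum_{n\ge1}\Big[\frac{e\lambda}{\delta}\,2^{-6\delta d}\Big]^n=o(1).$$

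Now order the support of $u$ by decreasing magnitude. Summation by parts bounds the sum of $|u_i|$ over repeats by $6\delta d\|u\|_1$. The expression in the lemma is at most twice this sum. ∎

**Lemma 7.** *Under the assumptions of Theorem 3(b), let $k\le m$ and fix $\delta\in(0,1)$. Whp, for all $h$ and $t\ge0$, if $|Q(h)_i|\le t$ for every $i>k$, then at least $(1-\delta)\mu w$ counters satisfy $|h_c|\le t$.*

*Proof.* There are at most $3^m$ patterns $\omega_c=\operatorname{sgn}(h_c)\mathbf 1\{|h_c|>t\}$. Fix one with fewer than $(1-\delta)\mu w$ zeros. For an inactive feature $i$, count the rows in which $s_j(i)\omega_{c_j(i)}=1$. This count is a sum of independent Bernoulli variables, with mean at least $d/2-(1-\delta)\mu/2$ and variance $(1+o(1))d/4$. If it exceeds $d/2$, then $Q(h)_i>t$.

We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). A sum of independent centered variables bounded by $1$, with variance $\sigma^2$, exceeds $x\sigma$ with probability at least $e^{-(1+o(1))x^2/2}$, provided that $x\to\infty$ and $x=o(\sigma)$.

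Here $x=(1-\delta+o(1))\sqrt{2\log p}$, so the probability is eventually at least $p^{-(1-\delta)}$. The probability that no inactive feature has a count above $d/2$ is at most $\exp(-p^\delta/2)$. Since $m=p^{o(1)}$, a union bound over patterns finishes the proof. ∎

**Proof of Theorem 3.** We treat both parts together by setting $\mu=0$ in (a). Then $\Gamma=\pi\lambda^3/(6d^2)$. After adjusting $\varepsilon$, the two cases in either part are $\Gamma\le1-\varepsilon$ and $\Gamma\ge1+\varepsilon$.

Whenever $\Gamma$ tends to a positive constant, (1) and $\mu=o(d)$ imply

$$\lambda\to\infty,\qquad\lambda=O(d^{2/3}),\qquad(\mu+\lambda)w=O(m/\sqrt\lambda).$$

Thus Lemmas 5 and 6 apply. Moreover, the vector $b_i=\mu+r_i/w$ satisfies

$$\|b\|_\infty=o(d),\qquad\|b\|_2=(1+o(1))\,m\sqrt{\frac{2\Gamma}{\pi w}} .\tag{4}$$

*Impossibility.* Suppose that $h$ stores a generic $\beta$ in case (a), or selects it in case (b). The medians occupy $k$ distinct cells, so $k\le m$.

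Fix a small $\delta>0$. In case (b), Lemma 7 gives a set $D_0$ of $\lfloor(1-\delta)\mu w\rfloor$ cells with $|h_c|\le\min_l|\beta_l|$. In case (a), let $D_0$ be empty. By retaining only an initial segment of the active features, we may assume that $\Gamma\to1+\varepsilon$. Let $D$ consist of $D_0$ and one median cell for each retained feature. Whenever $r_i\ge2$,

$$\#\{c\in D:|h_c|<|\beta_i|\}\ge(1-\delta)wb_i-3 .$$

Put $v_i=e_ib_i\sqrt w/\|b\|_2$. Then $\|v\|_2^2=w$ and $\|v\|_\infty=O(\lambda^{-1/2})$.

Choose votes that sum to zero on each feature. We always have $e_i\theta_{ic}\le e_is_{ic}\operatorname{sgn}h_c$, because either the right side is $1$ or the left side is $-1$. Hence $\sum_{i\in c}\theta_{ic}v_i\le|(Sv)_c|$ for every cell. Lemma 4(i), Lemma 5, and (4) give

$$\begin{aligned}0=\sum_c\sum_{i\in c}\theta_{ic}v_i&\le\|Sv\|_1+\sum_{c\in D}\sum_{i\in c}\theta_{ic}v_i\\&\le m\sqrt{2/\pi}-(1-\delta)\sum_i|v_i|b_i+o(m)\\&=m\sqrt{2/\pi}\,\big(1-(1-\delta)\sqrt\Gamma+o(1)\big).\end{aligned}$$

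For small $\delta$, the last expression is negative. All estimates were uniform in $h$ and $\beta$, so this proves both impossibility statements.

*Existence.* By adding active features of weight zero, we may assume that $\Gamma\to1-\varepsilon$. Let $F$ consist of the first $d_0$ rows. We take $d_0=0$ in (a), and $d_0=\lceil(1+(\log p)^{-1/2})\mu\rceil$ in (b). We show that whp every $\beta$ is stored by a table vanishing on $F$.

The set of vectors stored by such tables is closed. Indeed, clipping all counters to $[-M,M]$ commutes with $Q$, so a bounded sequence of stored vectors can be realized by a bounded sequence of tables. It therefore suffices to treat generic $\beta$.

Suppose that some generic $\beta$ fails, and take the objects from Lemma 3. Note that $|D|\le k+d_0w=O(m/\sqrt\lambda)$. Rescale $v$ so that

$$\sum_i\min(|v_i|,v_i^2)=w .$$

Fix a large integer $J$, depending only on $\varepsilon$, and put $\delta=1/J$. For some $A\in\{1,J,\dots,J^{J-1}\}$, the entries with $A<|v_i|\le JA$ have total magnitude at most $\delta w$. Write $v=x+y+u$, where $y$ holds these entries, $x$ holds the smaller ones, and $u$ holds the larger ones. Then

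$$\|x\|_\infty\le A,\quad\|x\|_2^2\le Aw,\quad\|y\|_1\le\delta w,\quad\|u\|_1\le w,\quad|\operatorname{supp}u|\le\delta w/A .$$

We apply Lemma 6, and Lemma 5 for each of these finitely many values of $A$ with $\alpha=2\delta/A$. Below, the constants in $O(\cdot)$ are absolute and $d,w$ are large enough.

Let $U$ consist of $D$ and the cells touched by $\operatorname{supp}u$. Then $|U|\le2\delta m/A$, so

$$\sum_{c\in U}|(Sx)_c|=O(\sqrt\delta\,m).\tag{5}$$

On $Z$ we have $Su=-Sx-Sy$, and $\|Sy\|_1\le\delta m$. The incidences of $u$ in $F$ have total magnitude $d_0\|u\|_1=o(m)$. Lemma 6 and (5) therefore give

$$\sum_{c\in D}\sum_{i\in c}|u_i|=O(\sqrt\delta\,m).\tag{6}$$

To bound the first sum in $\Phi$, compare $Sv$ with $Su$ on $U\setminus D$, and with $Sx$ outside $U$. By (5), (6), Lemma 5(i), and Lemma 6,

$$\sum_{c\notin D}|(Sv)_c|\ge d\|u\|_1+mN(x)-O(\sqrt\delta\,m).\tag{7}$$

For the second sum, property 1 of Lemma 3 gives

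$$\#\{c\in D:|h_c|<|\beta_i|\}\le d_0w+r_i\le(1+o(1))wb_i .$$

Apply Lemma 5(iii) to $x$, use (6) for $u$, and use $d\|y\|_1\le\delta m$ for $y$. We obtain

$$\sum_{c\in D}\sum_{i\in c}\theta_{ic}v_i\ge-(1+o(1))\sum_i|x_i|b_i-O(\sqrt\delta\,m).\tag{8}$$

Let $x'$ retain the entries of $x$ of magnitude at most $\delta$. The other entries have total magnitude at most $w/\delta$, so they contribute $o(m)$ to $\sum|x_i|b_i$. By Cauchy–Schwarz, (4), and Lemma 4(i),

$$\sum_i|x_i|b_i\le\|x'\|_2\|b\|_2+o(m)\le m\sqrt\Gamma\,N(x')+O(\delta m).$$

We have $N(x')\le N(x)$ and $N(v)\le N(x)+\|u\|_1/w+\delta$. Adding (7) and (8) and using Lemma 4(ii), we conclude that

$$\frac\Phi m\ge(1-\sqrt\Gamma)\Big(N(x)+\frac{\|u\|_1}{w}\Big)-O(\sqrt\delta)\ge\frac{1-\sqrt\Gamma}{6}-O(\sqrt\delta).$$

For large $J$ this is positive, contradicting Lemma 3. This proves (a), together with the storage needed for (b).

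To finish (b), choose a storing table that vanishes on $F$, using only $\beta$ and the hashes of the active features. An inactive feature meets at most $d-d_0$ nonzero counters, and its signs are independent of the table. Its median can be nonzero only if the signs of its nonzero readings have a sum exceeding $d_0$ in absolute value. By Hoeffding's inequality, this has probability at most

$$2e^{-d_0^2/(2d)}\le\frac2p\,e^{-2\sqrt{\log p}} .$$

A union bound shows that whp every inactive feature reads zero. ∎
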